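# SUPERLINEAR CONVERGENCE FOR SINGULAR EQUATIONS AND COMPLEMENTARITY PROBLEMS WITH SEMISMOOTH DERIVATIVES UNDER A SQUARE-ROOT ERROR BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a local method for equations whose Jacobian is Lipschitz-continuous, and is directionally differentiable at the solutions. It evaluates only the mapping and its Jacobian. The only regularity assumption is an error bound with exponent $1/2$, so the solutions can be singular of any corank and need not be isolated. The residuals converge Q-superlinearly, and the iterates two-step Q-superlinearly. If the Jacobian is strongly semismooth, any known exponent greater than $1/3$ is enough, and the rate is quadratic over a number of steps independent of the dimension. A lower bound shows that neither restriction on the exponent can be relaxed. The method has a safeguard, which can be expensive, but which is called only finitely often, and never when the starting point is close enough to an isolated solution. All other steps require only linear algebra and a number of evaluations proportional to a bound on the corank. The same results hold for nonlinear complementarity problems with equally smooth data, the error bound being imposed on the natural residual.

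**Key words.** nonlinear equations, singular solution, nonisolated solution, Hölderian error bound, semismoothness, complementarity, superlinear convergence.

**AMS subject classifications.** 65H10, 90C30, 90C33, 49J52

## 1. Introduction

The subject of this paper is the fast local solution of nonlinear equations whose solutions may be singular and nonisolated, and whose second derivatives may not exist. Complementarity problems are a natural source of such equations, and we treat them separately.

Let $F:\mathbf R^n\to\mathbf R^m$ be continuous, and let $S$ be the solution set of

$$F(x)=0. \tag{1.1}$$

Suppose that $F$ has a Lipschitzian derivative on an open neighborhood $V$ of $\bar x\in S$. We measure the degeneracy of (1.1) by the exponent $\theta$ in the *error bound*

$$\operatorname{dist}(x,S)\le M\|F(x)\|^{\theta}\qquad\forall\,x\in V. \tag{1.2}$$

If $F'(\bar x)$ is injective, one can take $\theta=1$. If $\bar x$ is isolated and $F'(\bar x)$ is not injective, then $F$ grows at most quadratically along $\ker F'(\bar x)$, which forces $\theta\le1/2$.

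An important example comes from the nonlinear complementarity problem (NCP)

$$x\ge0,\qquad g(x)\ge0,\qquad\langle g(x),x\rangle=0, \tag{1.3}$$

where $g:\mathbf R^n\to\mathbf R^n$. It is equivalent to (1.1) with

$$F_i(x)=2g_i(x)x_i-(\min\{0,g_i(x)+x_i\})^2,\qquad i=1,\dots,n. \tag{1.4}$$

At a solution violating strict complementarity, this mapping has a singular Jacobian and, in general, no second derivative.

Izmailov and Solodov [14] showed that superlinear convergence is still possible in this setting. For $m=n$, they take a matrix $\bar P$ with $\bar PF'(\bar x)=0$ and a vector $p$, and iterate $x^{k+1}=x^k-H(x^k)^{-1}\Phi(x^k)$, where

$$\Phi(x)=F(x)+\bar PF'(x)p,\qquad H(x)=F'(x)+(\bar PF')'(x;p). \tag{1.5}$$

Their main result [14, Theorem 2.2] gives a superlinear rate if $\bar PF'(\cdot)p$ is semismooth at $\bar x$ and all limits of $H(x)$ as $x\to\bar x$ are nonsingular. Strong semismoothness gives a quadratic rate. Thus one has to know $\bar P$, compute directional derivatives of the Jacobian, and assume nonsingularity. For the NCP, they identify $\bar P$ by assuming in addition that $\bar x$ is isolated and that (1.2) holds for (1.4) with $\theta=1/2$.

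Later work on equations with strongly semismooth derivatives, by Oberlin and Wright [19] and by Fischer, Izmailov and Jelitte [11], gives linear convergence from starlike domains under 2-regularity conditions. Nonisolated solutions can be computed quadratically by Levenberg–Marquardt and LP-Newton methods under Lipschitzian error bounds [22, 8, 10]. The superlinear results of this type under Hölderian bounds [2, 21], including the recent ones of Lee and Wright [16], all require $\theta>1/2$.

With more smoothness, other approaches become available. These include the acceleration of Newton's method under nondegeneracy of higher derivatives [7, 13], deflation for analytic systems [17, 23], and the minimization of higher-order models [12]. Karapetyants, Kolmogorov and Zapata [15] obtain an R-superlinear rate from first derivatives alone, for isolated corank-one zeros of analytic systems. We know of no earlier superlinear result for mappings without second derivatives whose only regularity assumption is (1.2) with $\theta\le1/2$.

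Theorem 2.5 below is such a result. It dispenses with $\bar P$, $p$, the evaluation of directional derivatives, and the nonsingularity condition of [14], and it allows nonisolated solutions. It applies in two cases:

* $F'$ is directionally differentiable at the solutions, and $\theta=1/2$;
* $F'$ is $\gamma$-order semismooth at the solutions, $0<\gamma\le1$, and $\theta>1/(2+\gamma)$.

The algorithm needs a valid exponent $\theta$, but not the constant $M$. Section 3 gives the counterpart for the NCP. In Section 4 we show that both ranges of $\theta$ are best possible, and that, given the same data, our theorem also covers the problems treated by [14, Theorem 2.2].

There are two costs. A step requires several evaluations, and the Q-rates of the iterates are multistep rates. Also, in the nonisolated case, finitely many steps may require a search whose cost grows exponentially with $n$. Example 4.3 shows that such an initial cost cannot be excluded under our assumptions.

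Our notation is as follows. Norms are Euclidean, $\mathcal B(x,t)$ is a closed ball, $E$ is an identity matrix, and $A^\dagger$ is the pseudoinverse of $A$. For a locally Lipschitzian mapping $T$, we write $\partial T$ for Clarke's generalized Jacobian [4]. Such a mapping is *$\gamma$-order semismooth* at $s$ if it is directionally differentiable at $s$ and

$$\sup_{H\in\partial T(s+h)}\|T(s+h)-T(s)-Hh\|=O(\|h\|^{1+\gamma}).$$

*Strong semismoothness* is the case $\gamma=1$. For *semismoothness*, the right-hand side is replaced by $o(\|h\|)$.

## 2. A General Method for Singular Equations

At a double root $s$ of a smooth scalar function, $2F(x)\approx F'(x)(x-s)$. This is Euler's identity for homogeneous functions of degree two, and it underlies Schröder's doubled Newton step [20]. We shall use a projected form of this identity, which does not require second derivatives.

It is convenient to allow a substitute $J:\mathbf R^n\to\mathbf R^{m\times n}$ for the Jacobian, the main case being $J=F'$. We take $F$ and $J$ to be defined everywhere. Data given only near $\bar x$ can be extended in any way that keeps $F$ continuous. For $s\in S$, let $P_s$ and $\Pi_s$ be the orthogonal projectors onto $(\operatorname{im}J(s))^\perp$ and $\ker J(s)$. They appear only in the analysis.

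**DEFINITION 2.1.** *Let $\gamma\in[0,1]$. We call $(F,J)$ an* Euler pair of order $\gamma$ *at $s\in S$ if, for some $\ell>0$ and all $x,y$ near $s$,*

$$\|J(x)-J(s)\|\le\ell\|x-s\|, \tag{2.1}$$

$$\|F(x)-F(y)-J(s)(x-y)\|\le\ell\max\{\|x-s\|,\|y-s\|\}\|x-y\|, \tag{2.2}$$

$$P_s\big(2F(x)-J(x)(x-s)\big)=\begin{cases}o(\|x-s\|^2),&\text{if }\gamma=0,\\ O(\|x-s\|^{2+\gamma}),&\text{if }\gamma>0.\end{cases} \tag{2.3}$$

*The pair is* uniform *on $\Sigma\subset S$ if these estimates, and the radius in which they hold, do not depend on $s\in\Sigma$, and if $J(s)$ and $J(s)^\dagger$ are bounded on $\Sigma$.*

Uniformity is automatic when $\Sigma$ is a single point.

**LEMMA 2.2.** *Let $F$ have a Lipschitzian derivative near $s\in S$, and let $J=F'$ there. If $P_sF'$ is directionally differentiable at $s$, then $(F,J)$ is an Euler pair of order $0$ at $s$. If $P_sF'$ is $\gamma$-order semismooth at $s$, $0<\gamma\le1$, then the pair has order $\gamma$.*

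*Proof.* Conditions (2.1) and (2.2) follow from the Lipschitz-continuity of $F'$. Put $T=P_sF'$, so that $T(s)=0$, and let $\Delta(h)=T(s+h)-T'(s;h)$. Since $T'(s;\cdot)$ is positively homogeneous,

$$P_s\big(2F(s+h)-F'(s+h)h\big)=2\int_0^1\Delta(th)h\,dt-\Delta(h)h .$$

The difference quotients of $T$ at $s$ have a common Lipschitz constant, so they converge uniformly on the unit sphere. Hence $\Delta(h)=o(\|h\|)$, which proves the first assertion.

For the second, let $\phi(t)=T(s+th)$. This function is Lipschitzian. By the mean value theorem [4, Proposition 2.6.5] and the upper semicontinuity of $\partial T$, we have $\phi'(t)\in\partial T(s+th)h$ wherever $\phi'(t)$ exists. Thus, for small $h$ and almost all $t\in(0,1)$,

$$\|(\phi(t)/t)'\|=t^{-2}\|t\phi'(t)-\phi(t)\|\le c\,t^{\gamma-1}\|h\|^{1+\gamma}.$$

Integration over $(0,1)$ gives $\|\Delta(h)\|\le(c/\gamma)\|h\|^{1+\gamma}$. $\square$

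Let $\kappa\ge1$ be an integer upper bound for $\dim\ker J(s)$ at the solutions under consideration. One can always take $\kappa=n$. The method uses numbers $\theta\in(0,1/2]$ and $\beta>0$, and an integer $N>\kappa$. (An error bound with a larger exponent locally implies the one with $\theta=1/2$.) We require that either

$$\gamma=0,\qquad\theta=1/2, \tag{2.4}$$

or

$$\beta<\gamma\le1,\qquad\tau:=\min\big\{2(\gamma-\beta),\ \theta\big(2+\beta(1-\kappa/N)\big)-1\big\}>0. \tag{2.5}$$

If $\gamma>0$ and $\theta>1/(2+\gamma)$, then (2.5) can be met with $\beta$ and $N/\kappa$ depending only on $\gamma$ and $\theta$. The *standard parameters* $\theta=1/2$, $\beta=5/6$, $N=5\kappa$ serve both for $\gamma=0$ and for $\gamma=1$. In the latter case, $\tau=1/3$.

The basic operation of the method is a *sweep* at a point $x$ with a scale $\rho>0$. Define

$$B=J(x),\qquad C=(B^TB+\rho E)^{-1}B^T,\qquad W=E-CB,\qquad U=E-BC. \tag{2.6}$$

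Starting from $\lambda=\rho^\beta$, $u^1=0$ and $Q_1=\lambda^2E$, compute for $j=1,\dots,N$

$$\begin{aligned}
z^j&=x-CF(x)+\rho Wu^j, & y^j&=z^j-CF(z^j),\\
b_j&=2\rho^{-2}\|UF(z^j)\|, & a^j&=\rho^{-1}WJ(z^j)^TUw^j,\\
Q_{j+1}&=Q_j+a^j(a^j)^T,\qquad & u^{j+1}&=u^j-b_jQ_{j+1}^{-1}a^j .
\end{aligned} \tag{2.7}$$

Here $w^j=UF(z^j)/\|UF(z^j)\|$, with $w^j=0$ if $UF(z^j)=0$. The output consists of the *candidates* $y^1,\dots,y^N$.

The last line of (2.7) is the recursive least-squares update. By induction, $u^j$ is the minimizer of

$$\phi_j(u)=\lambda^2\|u\|^2+\sum_{i<j}\big(b_i+\langle a^i,u-u^i\rangle\big)^2, \tag{2.8}$$

whose Hessian is $2Q_j$.

The symmetric matrices $W$ and $U$ will approximate $\Pi_s$ and $P_s$, so no rank decision is needed. Each pair $(a^j,b_j)$ then supplies one approximate linear equation for the unknown solution. The idea of accumulating such equations comes from Charisopoulos and Davis [3], who use ordinary linearizations under a Lipschitzian error bound. Approximate homogeneity along the degenerate directions is also used in [6], where it yields a nearly linear rate.

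**LEMMA 2.3.** *Let $(F,J)$ be an Euler pair of order $\gamma$, uniform on $\Sigma$, and fix $R>0$. Let $s\in\Sigma$, $e:=\|x-s\|\le R\rho$, and $u^*=\Pi_s(s-x)/\rho$. For all small $\rho$, and every $j$ with $\|u^j\|\le R+1$,*

$$a^j=O(1),\qquad b_j=O(1),\qquad(E-\Pi_s)a^j=O(\rho), \tag{2.9}$$

$$|b_j+\langle a^j,u^*-u^j\rangle|\le\eta(\rho), \tag{2.10}$$

$$\|F(y^j)\|\le\rho^2b_j/2+O(\rho^3), \tag{2.11}$$

$$\|y^j-x\|^2\le e^2+\rho^2(\|u^j\|^2-\|u^*\|^2)+O(\rho^3). \tag{2.12}$$

*Here $\eta(\rho)\to0$ as $\rho\to0$, and $\eta(\rho)=O(\rho^\gamma)$ if $\gamma>0$. Moreover,*

$$\|y^1-x\|=O(e),\qquad\|F(y^1)\|=O(e^2+e\rho^2). \tag{2.13}$$

*All estimates are uniform in $x$ and $s$.*

*Proof.* Write $A=J(s)$, $P=P_s$ and $\Pi=\Pi_s$. We have $\|B-A\|\le\ell e\le\ell R\rho$, and $A^\dagger$ is bounded. Therefore each singular value $\sigma$ of $B$ is either at most $\ell e$ or at least a fixed positive number. It follows that

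$$\|C\|=\max_\sigma\frac{\sigma}{\sigma^2+\rho}=O(1),\qquad\|BW^2\|=\max_\sigma\frac{\sigma\rho^2}{(\sigma^2+\rho)^2}=O(e+\rho^2).$$

The identities $WB^T=B^TU=\rho C$ show that $WA^T$ and $A^TU$ are $O(\rho)$. Since $E-\Pi=A^T(A^\dagger)^T$ and $E-P=(A^\dagger)^TA^T$, the matrices $W(E-\Pi)$ and $(E-P)U$ are also $O(\rho)$. In addition, $W\Pi=\Pi-C(B-A)\Pi$ and $PU=P-P(B-A)C$. Hence

$$W=\Pi+O(\rho),\qquad U=P+O(\rho). \tag{2.14}$$

By (2.1) and (2.2), $F(v)=B(v-s)+O(e^2)$ whenever $\|v-s\|=O(e)$. Applying this to $x$, $z^1$ and $y^1$ in turn, we get

$$z^1-s=W(x-s)+O(e^2),\qquad y^1-s=W^2(x-s)+O(e^2),$$

and $F(y^1)=BW^2(x-s)+O(e^2)$. This proves (2.13).

Now fix $j$ as in the statement, and omit it from the notation. Since $z=z^1+\rho Wu$, (2.14) gives

$$z-s=\rho\Pi(u-u^*)+O(\rho^2)=\rho W(u-u^*)+O(\rho^2). \tag{2.15}$$

Consequently $F(z)=A(z-s)+O(\rho^2)=O(\rho^2)$. Also $J(z)=A+O(\rho)$, so $J(z)W$, $UJ(z)$ and $PJ(z)$ are all $O(\rho)$. Together with (2.14), this proves (2.9). The same estimates and (2.15) yield

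$$\begin{aligned}\rho^2\big(b+\langle a,u^*-u\rangle\big)&=\big\langle w,\ U\big[2F(z)-\rho J(z)W(u-u^*)\big]\big\rangle\\&=\big\langle w,\ P\big[2F(z)-J(z)(z-s)\big]\big\rangle+O(\rho^3).\end{aligned}$$

Thus (2.10) follows from (2.3).

Finally, $y-z=-CF(z)=O(\rho^2)$. By (2.2),

$$F(y)=F(z)-ACF(z)+O(\rho^3)=UF(z)+O(\rho^3),$$

which gives (2.11). By (2.15),

$$y-x=(E-\Pi)(s-x)+\rho\Pi u+O(\rho^2).$$

The first two terms are orthogonal, and $\|(E-\Pi)(s-x)\|^2=e^2-\rho^2\|u^*\|^2$. This gives (2.12). $\square$

We show next that one of the candidates has a very small residual and is hardly farther from $x$ than $s$ is. No error bound is involved at this stage.

**PROPOSITION 2.4.** *In the setting of Lemma 2.3, suppose that $\dim\ker J(s)\le\kappa$ on $\Sigma$, and that (2.4) or (2.5) holds. Then, for all small $\rho$, some candidate $y$ satisfies*

$$\|F(y)\|^\theta\le\epsilon(\rho)\rho,\qquad\|y-x\|^2\le\|s-x\|^2+\epsilon(\rho)\rho^2. \tag{2.16}$$

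*The function $\epsilon$ does not depend on $x$ or $s$, tends to zero with $\rho$, and is $O(\rho^\tau)$ under (2.5).*

*Proof.* Assume first (2.5). Since $\beta<\gamma$, we have $N\eta^2\le\lambda^2$ for small $\rho$. If $\|u^i\|\le R+1$ for all $i<j$, then (2.8) and (2.10) give

$$\lambda^2\|u^j\|^2+\langle Q_j(u^*-u^j),u^*-u^j\rangle\le\phi_j(u^*)\le\lambda^2\|u^*\|^2+N\eta^2\le\lambda^2(R^2+1). \tag{2.17}$$

In particular, $\|u^j\|\le R+1$. By induction, (2.9)–(2.12) and (2.17) hold for all $j\le N$.

Put $t_j=\langle Q_j^{-1}a^j,a^j\rangle$. By (2.10), (2.17) and the Cauchy–Schwarz inequality,

$$b_j\le\eta+(R+1)\lambda\sqrt{t_j}.$$

To find a small $t_j$, we use a determinant argument familiar from sequential least squares (see, e.g., [1]). By (2.9) and $\rho\le\lambda$, the quadratic form of $Q_{N+1}$ is $O(\lambda^2)$ on unit vectors orthogonal to $\ker J(s)$. Hence at least $n-\kappa$ eigenvalues of $Q_{N+1}$ are $O(\lambda^2)$, and the others are $O(1)$. Since $\det Q_{j+1}=(1+t_j)\det Q_j$,

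$$\prod_{j=1}^N(1+t_j)=\lambda^{-2n}\det Q_{N+1}=O(\lambda^{-2\kappa}).$$

So $t_j=O(\lambda^{-2\kappa/N})$ for some $j$, and for this index $b_j=O(\rho^{\beta(1-\kappa/N)})$. Then (2.11) gives $\|F(y^j)\|^\theta=O(\rho^{1+\tau})$. By (2.17),

$$\|u^j\|^2-\|u^*\|^2\le N\eta^2/\lambda^2=O(\rho^{2(\gamma-\beta)}).$$

As $\tau<1$, the second estimate in (2.16) follows from (2.12).

Assume now (2.4). Take any sequence of admissible triples $(\rho,x,s)$ with $\rho\to0$. By (2.11) and (2.12), it suffices to find a subsequence and a fixed $j\le\kappa+1$ along which $b_j\to0$ and $\lim\|u^j\|\le\lim\|u^*\|$. We may assume that $u^*\to\bar u$ and $\Pi_s\to\bar\Pi$, where $\operatorname{rank}\bar\Pi\le\kappa$. The argument is a rank alternative of the kind used in [3].

Suppose that, for all $i<j$, the triples $(u^i,a^i,b_i)$ converge to limits $(\bar u^i,\bar a^i,\bar b_i)$ with

$$\bar a^i\in\operatorname{im}\bar\Pi,\qquad\bar b_i+\langle\bar a^i,\bar u-\bar u^i\rangle=0, \tag{2.18}$$

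and that $\bar a^1,\dots,\bar a^{j-1}$ are linearly independent. For $j=1$, nothing is being assumed. Let $L$ be the matrix with rows $(a^i)^T$, and let $c$ be the vector with entries $\langle a^i,u^i\rangle-b_i$, $i<j$. By (2.8),

$$u^j=L^T(LL^T+\lambda^2E)^{-1}c.$$

The limit $\bar L$ of $L$ has full row rank, $\lambda\to0$, and $c\to\bar L\bar u$ by (2.18). Therefore $u^j$ converges to the orthogonal projection $\bar u^j$ of $\bar u$ onto $\operatorname{span}\{\bar a^i\mid i<j\}$. In particular, $\|\bar u^j\|\le\|\bar u\|\le R$, so Lemma 2.3 eventually applies to $j$.

Along a further subsequence, $a^j$ and $b_j$ converge, and (2.18) holds for $i=j$. If $\bar b_j=0$, we are done. Otherwise $\langle\bar a^j,\bar u-\bar u^j\rangle\ne0$. As $\bar u-\bar u^j$ is orthogonal to $\bar a^1,\dots,\bar a^{j-1}$, the vectors $\bar a^1,\dots,\bar a^j$ are then linearly independent, and we pass to $j+1$. This can happen at most $\kappa$ times, because all these vectors lie in $\operatorname{im}\bar\Pi$. $\square$

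In general, Proposition 2.4 is not uniform over $S$. We shall therefore apply it at the limit of the iterates. The acceptance test below is designed to guarantee that this limit exists and stays within reach of the sweep. Put $r(x)=\|F(x)\|^\theta$.

**ALGORITHM 2.1.** Choose $x^0$ and $\Lambda>0$. For $k=0,1,\dots$, proceed as follows.

1. Set $\rho_k=r(x^k)$, and stop if $\rho_k=0$. Otherwise perform the sweep at $x^k$ with scale $\rho_k$. Call a point $y$ *acceptable* if
$$\|y-x^k\|\le\Lambda(\rho_k-2r(y)). \tag{2.19}$$
2. If there are acceptable candidates, let $x^{k+1}$ be one of them with the least value of $r$.
3. Otherwise (*safeguard*), find any $x^{k+1}$ such that
$$\|x^{k+1}-x^k\|\le\Lambda\rho_k/4,\qquad r(x^{k+1})\le\rho_k/4. \tag{2.20}$$

One implementation of the safeguard is to fix a sequence $\{v^i\}$ dense in $\mathbf R^n$ and test the points $x^k+\rho_kv^i$ in turn. Remark 2.2 gives a better one.

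**THEOREM 2.5.** *Let $F$ be continuous, and let (1.2) hold on a neighborhood $V$ of $\bar x\in S$. Suppose that, at every $s\in S\cap V$, $(F,J)$ is an Euler pair of order $\gamma$ and $\dim\ker J(s)\le\kappa$. Let (2.4) or (2.5) hold, and let*

$$\Lambda\ge4M+1,\qquad\mathcal B(x^0,\Lambda\rho_0)\subset V. \tag{2.21}$$

*(With $\Lambda=\rho_0^{-1/2}$, this is true for all $x^0\notin S$ close enough to $\bar x$.)*

*Then Algorithm 2.1 is well-defined. Either it stops at a solution, or $\{x^k\}$ converges to some $x^*\in S$ and the following assertions hold.*

(a) *For all $k$, $\rho_{k+1}\le\rho_k/2$ and $\|x^k-x^*\|\le\Lambda\rho_k$. The safeguard is called only finitely many times.*

(b) *Under (2.4), $\rho_{k+1}=o(\rho_k)$ and $\|x^{k+2}-x^*\|=o(\|x^k-x^*\|)$.*

(c) *Under (2.5), $\rho_{k+1}=O(\rho_k^{1+\tau})$, and $\|x^{k+q}-x^*\|=O(\|x^k-x^*\|^2)$ for every integer $q$ with $\theta(1+\tau)^q\ge2$.*

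*If, in addition, the pair is uniform on $S\cap V$, in particular if $S\cap V=\{\bar x\}$, then there is $\bar\rho>0$, independent of $x^0$ and $\Lambda$, such that the safeguard is never called when $\rho_0\le\bar\rho$.*

*Proof.* We first prove convergence. This part uses only that $r$ is continuous and nonnegative, vanishes exactly on $S$, and satisfies $\operatorname{dist}(\cdot,S)\le Mr$ on $V$.

Suppose that $\mathcal B(x^k,\Lambda\rho_k)\subset V$ and $\rho_k>0$. There is a solution at distance at most $M\rho_k<\Lambda\rho_k/4$ from $x^k$, and all points near it satisfy (2.20). So the safeguard, if called, terminates. Since (2.20) implies (2.19), the point $x^{k+1}$ is acceptable in either case. Hence

$$\rho_{k+1}\le\rho_k/2,\qquad\mathcal B(x^{k+1},\Lambda\rho_{k+1})\subset\mathcal B(x^k,\Lambda\rho_k).$$

By induction, the algorithm is well-defined. If it does not stop, these balls shrink to a point $x^*\in S\cap V$. Put $e_k=\|x^k-x^*\|$. Then $e_k\le\Lambda\rho_k$, and (2.19) sharpens this to

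$$e_k\le\|x^{k+1}-x^k\|+\Lambda\rho_{k+1}\le\Lambda(\rho_k-\rho_{k+1}). \tag{2.22}$$

In the rest of the proof, the only relation needed between $r$ and $F$ is that $r\le\|F\|^\theta$ near the solutions at which Proposition 2.4 is applied. We use the following observation. Let $y$ satisfy (2.16) with $x=x^k$, $\rho=\rho_k$ and $\epsilon=\epsilon(\rho_k)$, and suppose that

$$\|s-x^k\|\le(1-t)\Lambda\rho_k\quad\text{for some }t\text{ with }3\epsilon\le t\le1/2. \tag{2.23}$$

Then $y$ is acceptable. Indeed, $2(1-t)\Lambda^2\ge1$, and so

$$\|y-x^k\|\le(1-t+\epsilon)\Lambda\rho_k\le(1-2\epsilon)\Lambda\rho_k\le\Lambda(\rho_k-2r(y)).$$

Apply Proposition 2.4 with $\Sigma=\{x^*\}$ and $R=\Lambda$. Let $k$ be so large that it provides a candidate $y$ and that $\epsilon_k:=\epsilon(\rho_k)\le1/6$. If the safeguard were called at step $k$, then (2.20) and the first inequality in (2.22) would give $e_k\le\Lambda\rho_k/2$. This is (2.23) with $t=1/2$, so $y$ would be acceptable, a contradiction. This proves (a).

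Suppose next that $t:=\rho_{k+1}/\rho_k>3\epsilon_k$. By (2.22), condition (2.23) holds with this $t$. Then $y$ is acceptable, and $\rho_{k+1}\le r(y)\le\epsilon_k\rho_k$, again a contradiction. Thus

$$\rho_{k+1}\le3\epsilon_k\rho_k$$

for all large $k$, which gives the rates claimed for $\{\rho_k\}$.

To pass to the iterates, note that $\rho_k\le\|F(x^k)\|^\theta=O(e_k^\theta)$. Under (2.5), it follows that

$$e_{k+q}\le\Lambda\rho_{k+q}=O\big(e_k^{\theta(1+\tau)^q}\big),$$

which proves (c).

Under (2.4), we have $\rho_k^2=O(e_k)$. By (2.13), the first candidate then satisfies $\|y^1-x^k\|\le ce_k$ and $r(y^1)\le ce_k$, with $c$ independent of $k$. If it is acceptable, then $\rho_{k+1}\le ce_k$. If it is not, the failure of (2.19) gives $\rho_k<3ce_k$. In both cases $\rho_{k+1}=O(e_k)$. Hence $e_{k+2}\le\Lambda\rho_{k+2}=o(\rho_{k+1})=o(e_k)$, which proves (b).

Finally, suppose that the pair is uniform on $S\cap V$. Apply Proposition 2.4 with $\Sigma=S\cap V$ and $R=M$. Choose $\bar\rho$ so that its conclusion holds with $\epsilon(\rho)\le1/6$ for all $\rho\le\bar\rho$. A solution $s$ nearest to $x^k$ satisfies $\|s-x^k\|\le M\rho_k\le\Lambda\rho_k/2$, and therefore lies in $V$. If $\rho_0\le\bar\rho$, then (2.23) holds with $t=1/2$ at every step, so an acceptable candidate always exists. $\square$

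**REMARK 2.1.** A step without the safeguard uses one matrix $J(x^k)$, one factorization, $N$ products of the form $J(z)^Tw$, and $2N$ new values of $F$. The matrices $Q_j^{-1}$ can be updated by the Sherman–Morrison formula. For $m=n$ and the standard parameters, a step takes $O(n^3)$ arithmetic operations, the same order as a Newton step. If also $\gamma=1$, assertion (c) holds with $q=5$, whatever the dimension and the corank.

The last assertion of the theorem is not confined to isolated solutions. For example, suppose that $F$ is twice continuously differentiable and that $F'$ has constant rank on $S$ near $\bar x$. Then $F'(s)^\dagger$ is continuous on $S$ there, and Taylor's formula shows that $(F,F')$ is uniform of order $0$.

**REMARK 2.2.** Let $\theta=1/2$, and let $F'$ be Lipschitzian on $V$ with constant $\ell$. Then the number of trials in the safeguard can be bounded independently of $x^0$ and $k$. For $z=x^k+\rho_kv^i$, test the point $z+d$, where $d$ minimizes

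$$\|F(z)+F'(z)d\|^2+\rho_k^2\|d\|^2.$$

Let $s$ be a solution nearest to $x^k$, and put $\delta=\min\{1/64,1/\ell\}$. If $\|z-s\|\le\delta\rho_k$, comparison with $d=s-z$ shows that the minimum is at most $4\delta^2\rho_k^4$. Hence $\|d\|\le2\delta\rho_k$ and $\|F(z+d)\|\le4\delta\rho_k^2$, and $z+d$ satisfies (2.20). The search thus ends at the latest when the tested $v^i$ form a $\delta$-net of $\mathcal B(0,M)$.

## 3. The Method for the Nonlinear Complementarity Problem

Let $S$ now be the solution set of (1.3). If $g$ is twice continuously differentiable, the derivative of (1.4) is locally Lipschitzian and directionally differentiable, so Theorem 2.5 can be applied to this reformulation directly. A better result is obtained by putting

$$r(x)=\|\min\{x,g(x)\}\|^\theta$$

and assuming only that

$$\operatorname{dist}(x,S)\le M\|\min\{x,g(x)\}\|^\theta\qquad\forall\,x\in V. \tag{3.1}$$

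Indeed, considering the two signs of $a+b$, one finds that

$$|2ab-(\min\{0,a+b\})^2|\le2\max\{|a|,|b|\}\,|\min\{a,b\}|.$$

Thus (1.2) for the mapping (1.4) locally implies (3.1). Example 4.2 shows that the converse is false.

For $s\in S$, let $G^s$ be the mapping whose components are those of the $2n$ functions $g_i(x)$ and $x_i$ that vanish at $s$. This is essentially the overdetermined system of Daryina, Izmailov and Solodov [5]. They assume that its Jacobian at $s$ is injective, a condition called *weak regularity*, which we shall not need.

Following the identification technique of [9] and [14, Lemma 3.2], let $G_k$ consist of those of the same $2n$ functions whose absolute value at $x^k$ is at most $\sqrt{\rho_k}$. If there are none, put $G_k=0$. Our method for the NCP is Algorithm 2.1 with the new function $r$, the sweep at step $k$ being performed for the pair $(G_k,G_k')$.

**LEMMA 3.1.** *Let $g$ be Lipschitzian near $s\in S$, and fix $R>0$. Then $r\le\|G^s\|^\theta$ near $s$. Moreover, $G_k=G^s$ whenever $\|x^k-s\|\le R\rho_k$ and $\rho_k>0$ is small enough.*

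*Proof.* For $y$ near $s$, the number $\min\{y_i,g_i(y)\}$ is close to zero, so the minimum is attained by a function vanishing at $s$. This proves the first assertion.

For the second, the components of $G^s$ are $O(\rho_k)$ at $x^k$, hence at most $\sqrt{\rho_k}$ in absolute value. The remaining functions are bounded away from zero near $s$. $\square$

**THEOREM 3.2.** *Let $g$ be differentiable, with $g'$ Lipschitzian on an open neighborhood $V$ of a solution $\bar x$ of (1.3), and let (3.1) hold. Suppose that, at every point of $S\cap V$, $g'$ is directionally differentiable (the case $\gamma=0$) or $\gamma$-order semismooth (the case $\gamma>0$). Let (2.4) or (2.5) hold with $\kappa=n$, and let (2.21) be satisfied.*

*Then the method is well-defined. Either it stops at a solution, or it converges to some $x^*\in S$ and assertions (a)–(c) of Theorem 2.5 hold. If $S\cap V=\{\bar x\}$ and $\rho_0$ is small enough, the safeguard is never called.*

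*Proof.* The convergence part of the proof of Theorem 2.5 does not depend on how the candidates are generated. It gives $x^*\in S\cap V$ with $\|x^k-x^*\|\le\Lambda\rho_k$. By Lemma 3.1, $G_k=G^{x^*}$ for all large $k$, and $r\le\|G^{x^*}\|^\theta$ near $x^*$. By Lemma 2.2, $G^{x^*}$ and its derivative form an Euler pair of order $\gamma$ at $x^*$. The proofs of (a)–(c) therefore apply with $G^{x^*}$ in place of $F$.

If $S\cap V=\{\bar x\}$, then $\|x^k-\bar x\|\le M\rho_k$ for all $k$. For small $\rho_0$, Lemma 3.1 with $R=M$ gives $G_k=G^{\bar x}$ from the start, and the last paragraph of that proof applies as well. $\square$

In particular, $\theta=1/2$ is enough if $g$ is twice continuously differentiable, and any $\theta>1/3$ is enough if $g''$ is Lipschitzian. Hence the error bound that serves in [14] only to identify the degenerate indices already suffices for superlinear convergence. The linear independence assumption of [14, Theorem 3.1], called *quasi-regularity* there, is not needed.

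## 4. Regularity Assumptions and Their Sharpness

The hypotheses of [14, Theorem 2.2] need not imply (1.2) for $F$ itself, because the matrix $\bar P$ carries additional information about $\bar x$. When this information is available, that setting is also covered by Theorem 2.5.

**PROPOSITION 4.1.** *Assume the hypotheses of [14, Theorem 2.2], with $\Phi$ and $H$ as in (1.5). Then $\hat F=\|\Phi\|^2$ and $\hat J=2\Phi^TH$ form an Euler pair of order $0$ at $\bar x$, and of order $1$ in the strongly semismooth case. Moreover, $\|x-\bar x\|=O(\hat F(x)^{1/2})$ near $\bar x$.*

*Proof.* The proof of [14, Theorem 2.2] shows the following. The mapping $\Phi$ is Lipschitzian and vanishes at $\bar x$. The matrices $H(x)$ and $H(x)^{-1}$ are bounded near $\bar x$. The difference $\Phi(x)-H(x)(x-\bar x)$ is $o(\|x-\bar x\|)$, and is $O(\|x-\bar x\|^2)$ in the strongly semismooth case.

These facts give the error bound. They also give (2.1) and (2.2), with $\hat J(\bar x)=0$. Condition (2.3) follows from

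$$2\hat F(x)-\hat J(x)(x-\bar x)=2\langle\Phi(x),\Phi(x)-H(x)(x-\bar x)\rangle.\qquad\square$$

Where the method of [14] applies, its steps are cheaper than ours. The next two examples lie outside its scope.

**EXAMPLE 4.1.** Let $n=m=2$, $\bar x=0$, and

$$F(x)=\big(x_2|x_2|-x_1^2x_2,\ x_1^3x_2\big).$$

Then $S=\{x\mid x_2=0\}$. The Jacobian is strongly semismooth, but is not differentiable at any solution. If $|x_2|\ge2x_1^2$, then $|F_1(x)|\ge x_2^2/2$. Otherwise $|F_2(x)|\ge2^{-3/2}|x_2|^{5/2}$. So (1.2) holds near $0$ with $\theta=2/5$, and the curve $x_2=x_1^2$ shows that no larger exponent is possible. Theorem 2.5 applies with $\gamma=1$, $\beta=5/6$, $\kappa=2$ and $N=10$.

On the other hand, $F'(0)=0$ and $F_2''(0)=0$. Therefore every limit of $H(x)$ as $x\to0$ has rank at most one, for any $\bar P$ and $p$.

**EXAMPLE 4.2.** Consider the NCP with

$$g(x)=\big(x_1+(x_2-1)^2,\ x_1-(x_2-1)^2\big),\qquad\bar x=(0,1).$$

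Near $\bar x$, we have $\min\{x,g(x)\}=(x_1,\ x_1-(x_2-1)^2)$. Thus $\bar x$ is isolated, and (3.1) holds with $\theta=1/2$ but with no larger exponent. Theorem 3.2 gives five-step quadratic convergence without the safeguard.

The Jacobian of $G^{\bar x}=(g_1,g_2,x_1)$ at $\bar x$ has rank one, so weak regularity fails. Quasi-regularity and $b$-regularity (see [14, Section 4]) fail too, since each requires two linearly independent combinations of its rows. Finally, the mapping (1.4) equals $(4t^4,0)$ at $x=(t^2,1+t)$, so it violates (1.2) for every $\theta>1/4$.

We now show that the restrictions on $\theta$ are inherent in the problem. By a *method* for scalar equations, we mean any Borel measurable rule that starts from $\xi_0$ and chooses $\xi_{t+1}$ using the points $\xi_0,\dots,\xi_t$ and the values of $F$ and all its existing derivatives at these points. The sequence $\{\xi_t\}$ includes both the iterates and any auxiliary points. The construction uses nested intervals, in the tradition of [18].

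**THEOREM 4.2.** *Let $\gamma\in[0,1]$. There is a family of functions $F:\mathbf R\to\mathbf R$ with the following properties.*

(i) *Each $F$ has a Lipschitzian derivative and a unique zero $s\in(-1,1)$, and $|x-s|\le8|F(x)|^{1/(2+\gamma)}$ on $[-1,1]$.*

(ii) *If $\gamma>0$, each $F$ is twice continuously differentiable, and $F'$ is $\gamma$-order semismooth at $s$.*

(iii) *For every method, the family contains a function such that, for almost every $\xi_0$,*

$$\limsup_{t\to\infty}\Big(\min_{i\le t}|\xi_i-s|\Big)^{1/t}>0. \tag{4.1}$$

*Proof.* Put $\nu=2+\gamma$. Fix a $C^\infty$ function $\chi:\mathbf R\to[0,1]$ that equals $0$ on $[-3/4,3/4]$ and $1$ outside $(-1,1)$. For a sequence of signs $\omega_1,\omega_2,\dots\in\{-1,1\}$, define

$$c_0=0,\qquad c_{j+1}=c_j+\tfrac12\omega_{j+1}4^{-j},\qquad K_j=[c_j-4^{-j},c_j+4^{-j}],$$

$$F(x)=\sum_{j\ge0}4^{-\nu j}\chi\big(4^j(x-c_j)\big).$$

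Given $K_j$, the two possible intervals $K_{j+1}$ are disjoint, and all their points are within $\frac344^{-j}$ of $c_j$. The intervals $K_j$ thus shrink to a point $s$, and $F(s)=0$.

For $x\ne s$, let $d=d(x)$ be the least $j$ with $x\notin K_j$, and put $d(s)=\infty$. Then

$$|x-s|\ge4^{-d-1}. \tag{4.2}$$

The terms of the series with $j\ge d$ equal $4^{-\nu j}$ near $x$. Those with $j\le d-2$ vanish at $x$ together with all their derivatives. Hence $F$ is infinitely differentiable away from $s$, and

$$F(x)\ge4^{-\nu d},\qquad|F^{(i)}(x)|=O(4^{-(\nu-i)d})=O(|x-s|^{\nu-i}),\quad i=0,1,2.$$

For $x\in[-1,1]$, we also have $x,s\in K_{d-1}$, so $|x-s|\le8\cdot4^{-d}$. These estimates give (i) and (ii), with $F'(s)=0$ and, if $\gamma>0$, $F''(s)=0$.

Now let the signs be independent and uniformly distributed. Fix a method and $\xi_0$, and put $D_t=\max_{i\le t}d(\xi_i)$ and $D_{-1}=0$. Near $x$, the function $F$ is determined by $\omega_1,\dots,\omega_{d(x)}$. By induction on $t$, the event $D_t=j$ depends only on the first $j$ signs, and on this event they determine $\xi_{t+1}$.

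Given these signs, there are $2^i$ disjoint and equally likely possibilities for $K_{j+i}$. The inequality $D_{t+1}>j+i$ requires $\xi_{t+1}\in K_{j+i}$, so its conditional probability is at most $2^{-i}$. Summing over $i\ge0$, we see that the expectation of $D_{t+1}-D_t$ is at most $2$. Hence the expectation of $D_t$ is at most $2(t+1)$.

By Fatou's lemma, $\liminf D_t/t<\infty$ almost surely. In view of (4.2), this implies (4.1). Since $\xi_0$ was arbitrary, Fubini's theorem gives (iii) for almost every sequence of signs. $\square$

Suppose that a method uses finitely many evaluations in each iteration, and a bounded number in all late iterations. Then (4.1) excludes even R-superlinear convergence of its iterates. For such methods, Theorem 4.2 has three consequences.

* For $\gamma$-order semismooth Jacobians, the inequality $\theta>1/(2+\gamma)$ cannot be relaxed to equality. In particular, $\theta=1/3$ is not enough in the strongly semismooth case.
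* For directionally differentiable Jacobians, no $\theta<1/2$ is enough, even if $F$ is twice continuously differentiable. To see this, take $\gamma>0$ small.
* For $\theta=1/2$, Lipschitz-continuity of the Jacobian alone is not enough. This is the case $\gamma=0$.

The same conclusions hold for the NCP. With $g(x)=-F(x-1)$, its only solution is $s+1$, and $\min\{x,g(x)\}=g(x)$ for $x\ge0$.

Our last example concerns the cost of the safeguard.

**EXAMPLE 4.3.** With $\chi$ as above, let $\zeta(t)=t+(1-t)\chi(t)$. For $\delta>0$ and $v\in[0,4\delta]^n$, put

$$S=v+4\delta\mathbf Z^n,\qquad F(x)=\delta^2\zeta\big(\operatorname{dist}(x,S)^2/\delta^2\big).$$

This function is infinitely differentiable, and the Lipschitz constant of $F'$ does not depend on $\delta$ or $n$. It satisfies (1.2) with $V=\mathbf R^n$, $\theta=1/2$ and $M=2\sqrt n$. So Theorem 2.5 applies from every starting point.

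Take any deterministic algorithm based on evaluations of $F$ and its derivatives, and consider the first $2^n-1$ points it examines for the constant function $\delta^2$. For uniformly distributed $v$, each of them is within $\delta$ of $S$ with probability at most $2^{-n}$. For some $v$, therefore, $F$ equals $\delta^2$ near all of them. Thus, for the starting points allowed by Theorem 2.5, no such algorithm can guarantee a decrease of the residual in fewer than $2^n$ evaluations, however small the initial residual is.

## 5. Further Applications

### 5.1. Piecewise Smooth Equations and Mixed Complementarity Problems

Let $\Psi:\mathbf R^n\to\mathbf R^m$ be continuous, with zero set $S$. Suppose that $\Psi_i(x)\in\{f_1(x),\dots,f_L(x)\}$ for all $i$ and $x$, where the functions $f_l$ are known and have the smoothness required of $g$ in Theorem 3.2. Put $r(x)=(\max_i|\Psi_i(x)|)^\theta$, and form $G^s$ and $G_k$ from the $f_l$ as in Section 3.

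Near a solution $s$, the value $\Psi_i(y)$ can equal $f_l(y)$ only if $f_l(s)=0$. So Lemma 3.1 remains valid. Theorem 3.2 then holds with the same proof, provided that $\operatorname{dist}(x,S)\le Mr(x)$ on $V$. No error bounds for the individual pieces, such as those used in [10], are needed.

This covers mixed complementarity problems, where $\Psi_i(x)$ is the median of $g_i(x)$ and the differences between $x_i$ and its two bounds. In particular, it covers Karush–Kuhn–Tucker systems, for which the multipliers need not be noncritical. For instance, minimizing $x^2$ subject to $x^2=0$ leads to $\Psi(x,\mu)=(2x(1+\mu),x^2)$. The Lipschitzian error bound fails at the critical multiplier $\mu=-1$, while the bound with $\theta=1/2$ holds everywhere.

### 5.2. A Version without Derivatives

Let $F$ satisfy the assumptions of Lemma 2.2 at every $s\in S\cap V$. For $x\notin S$, let $J(x)$ be the forward-difference approximation of the Jacobian with increment $\|F(x)\|^2$, and put $J=F'$ on $S\cap V$. Near any such $s$,

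$$J(x)-F'(x)=O(\|F(x)\|^2)=O(\|x-s\|^2).$$

Hence $(F,J)$ is an Euler pair of the same order as $(F,F')$. The algorithm never needs $J$ at a solution, because it stops if $x^k\in S$, and $w^j=0$ if $z^j\in S$. In exact arithmetic, the conclusions of Theorem 2.5 can therefore be obtained from values of $F$ alone.

## 6. Concluding Remarks

For equations with a Lipschitzian Jacobian, we have determined which error bound exponents suffice for superlinear convergence with an eventually bounded number of evaluations per step. They are $\theta\ge1/2$ if the Jacobian is directionally differentiable at the solutions, and $\theta>1/(2+\gamma)$ if it is $\gamma$-order semismooth there. The method attaining these ranges uses no second-order information and no description of the singular subspaces, and it extends to complementarity problems.

The analysis is local and assumes exact arithmetic, and we have not studied the numerical behavior of the method. It remains to find structural conditions, beyond uniformity, under which the safeguard can be replaced by an inexpensive procedure near nonisolated solutions.
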